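\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linear MPNNs at the margin: A short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Franks, Morris, Velingker, and Geerts showed that gradient flow drives a linear
message-passing graph neural network (MPNN) to the maximum margin classifier.
Their proof follows Ji and Telgarsky. It tracks the singular vectors of all
layers and needs the support vectors to span the feature space. Proofs without
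this hypothesis rest on the general convergence theory of homogeneous networks.
Here, we give a self-contained proof of about one page. Its main step is a
one-line inequality for the product of the layerwise gradient norms, which shows
that a root of the smoothed margin grows at least as fast as the weights move.
The proof covers every separable dataset and every initialization for which the
conclusion is true. We also include short proofs of the accompanying alignment
theorem and of the margin-based VC dimension bounds for the Weisfeiler--Leman
kernel.
\end{abstract}

\section{Introduction}

The expressive power of MPNNs is usually measured against the $1$-dimensional
Weisfeiler--Leman algorithm ($1$-WL). \citet{FMVG} argued that generalization is
better explained by the \emph{margin} with which an architecture separates the
data. They bounded the VC dimension in terms of the margin and then asked whether
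training finds a large margin. Their answer, which they call their main theorem,
is that gradient flow on a linear MPNN with the exponential loss converges to the
maximum margin solution~\citep[Section~4]{FMVG}.

The proof, adapted from \citet{JT19}, has several stages. A conservation law
shows that large layers are nearly of rank one and that their singular vectors
nearly match. This alignment is used to prove that the risk vanishes. Next, for
generic data whose support vectors span the space, positivity of the dual
variables controls the gradient orthogonally to the optimal direction. Finally,
alignment transfers this control to the first layer. For a single layer, by
contrast, it suffices to compare the decrease of the risk with the length of the
trajectory. \emph{We show that such a comparison suffices at every depth.}

\paragraph{Present work}
The gradient with respect to a layer is the outer product of a backward vector
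and a forward vector. We multiply the norms of these gradients over all $L$
layers and regroup the factors, so that each backward vector meets the forward
vector at the same level. By Cauchy--Schwarz, each such pair is at least the
network's output. It follows that the suitably scaled $L$th root of the smoothed
margin has slope at least one, and integrating this bound along the flow proves
the theorem. A separate short argument shows that the risk vanishes. Neither step
uses a conservation law, singular vectors, support vectors, optimality
conditions, or directional convergence of the weights.

\subsection{Related work}

\paragraph{Deep linear networks}
\citet{GLSS18b} obtained the maximum margin limit assuming that the risk vanishes
and that the weights and gradients converge in direction.
\citet[Theorems~2.2 and~2.8]{JT19} proved risk convergence and alignment, and
deduced the limit for almost all datasets with spanning support vectors. The
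conservation law they use is from \citet{ACH18} and \citet{DHL18}. The exponent
in our gradient inequality already appears in the dynamics of balanced
weights~\citep{ACH18}, and \citet{MVM23} bound the gradient from below in terms
of the imbalance and the product of the layers. For scalar layers, our inequality
is just the AM--GM inequality.

\paragraph{Homogeneous networks}
\citet{LL20} proved that the normalized smoothed margin is monotone and that
limit directions satisfy the Karush--Kuhn--Tucker conditions of a nonconvex
margin problem. \citet{JT20} proved directional convergence through
Kurdyka--{\L}ojasiewicz inequalities in o-minimal structures. They deduced the
maximum margin limit for deep linear networks on all separable data, once the
risk is small; see also \citet{YKM21} and \citet{VSS22}, who build on these
results. Hence, the convergence asserted in Theorem~\ref{thm:margin} also follows
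by combining \citep{JT19} with \citep[Section~4.2]{JT20}. Our contribution is the
proof, which we have not seen elsewhere.

\paragraph{Linear predictors}
Comparing the smoothed margin with the distance traveled is a known technique for
boosting~\citep{Tel13} and for linear predictors~\citep{GLSS18a,Nac19}. We borrow
it, and for $L=1$ our proof reduces to it.

\section{Background}

Let $[n]=\{1,\dots,n\}$. We write $\norm{\cdot}$ for the Euclidean norm of a
vector and the Frobenius norm of a matrix. For a tuple $W=(W_1,\dots,W_L)$ of
matrices, $\norm{W}^2=\sum_j\norm{W_j}^2$.

\paragraph{Linear MPNNs}
A \emph{linear MPNN} with $L\ge1$ layers has weights
$W_j\in\Rb^{d_j\times d_{j-1}}$, where $d_0=d$ and $d_L=1$. On an $n$-vertex
graph $G$ with adjacency matrix $A(G)$ and vertex features
$X\in\Rb^{d\times n}$, it outputs $W_L\cdots W_1X(A(G)+I)^L\mathbf 1$. Given
training data $(G_i,X_i,y_i)$, $i\in[k]$, with $y_i\in\{-1,+1\}$, put
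\[
  z_i=y_iX_i(A(G_i)+I)^L\mathbf 1,\qquad
  w=(W_L\cdots W_1)^\top,\qquad
  p=\frac{w}{\prod_{j=1}^L\norm{W_j}},
\]
where $p$ is defined when no layer is zero. The $i$th output times its label is
$\ip{w}{z_i}$, so the graphs enter only through the vectors $z_i\in\Rb^d$.
Submultiplicativity and AM--GM give
\begin{equation}\label{eq:size}
  \norm{w}\le\prod_{j=1}^L\norm{W_j}\le\bigl(\norm{W}/\sqrt L\bigr)^L .
\end{equation}

\paragraph{Margins}
For $x\in\Rb^d$, let $m(x)=\min_i\ip{x}{z_i}$. As in \citep{FMVG}, the training
data are assumed \emph{separable}, that is, $\gamma=\max_{\norm{x}=1}m(x)>0$. The
\emph{maximum margin solution} $\bar u$ is the unit vector attaining this
maximum. Thus,
\begin{equation}\label{eq:gamma}
  \ip{\bar u}{z_i}\ge\gamma\ \text{ for all } i\in[k],
  \qquad m(x)\le\gamma\norm{x}\ \text{ for all } x\in\Rb^d .
\end{equation}

\section{Large margins under gradient flow}\label{sec:flow}

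\paragraph{Formal setup}
For a loss $\ell$, the \emph{risk} is
$\cR(W)=\frac1k\sum_{i}\ell(\ip{w}{z_i})$. A \emph{gradient flow} is a solution
$W(t)$, $t\ge0$, of $\dot W=-\nabla\cR(W)$. We often omit the argument $t$.

\begin{assumption}\label{ass:loss}
The loss $\ell\colon\Rb\to(0,\infty)$ is continuously differentiable with
$\ell'<0$, and it tends to $\infty$ at $-\infty$ and to $0$ at $+\infty$.
\end{assumption}

\begin{assumption}\label{ass:init}
There is a time $t_0\ge0$ with $\cR(W(t_0))<\ell(0)$.
\end{assumption}

The initialization assumption of \citep{FMVG} is printed as
$\nabla\cR(W(0))\ne\cR(0)=\ell(0)$, which compares a gradient with a number. We
read it as the assumption of \citep{JT19} on which their proofs rely, namely
$\nabla\cR(W(0))\ne0$ and $\cR(W(0))\le\ell(0)$. This implies
Assumption~\ref{ass:init}, since the risk then has negative derivative at $t=0$.

\paragraph{Margin and alignment theorems}
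The main theorem takes the following form.

\begin{theorem}[Maximum margin]\label{thm:margin}
Let $\ell(x)=e^{-x}$. If Assumption~\ref{ass:init} holds, then
\[
  \lim_{t\to\infty}
  \frac{W_L(t)\cdots W_1(t)}{\norm{W_L(t)}\cdots\norm{W_1(t)}}=\bar u^\top .
\]
More precisely, $\norm{W(t)}\to\infty$ and
$\norm{p(t)-\bar u}^2=O(1/\norm{W(t)})$. Conversely, the displayed limit implies
Assumption~\ref{ass:init}.
\end{theorem}

The statement in \citep{FMVG} requires the support vectors to span $\Rb^d$, which
we do not need. It does not list the initialization assumption, although the
theorem of \citep{JT19} that it invokes does. Some such assumption is necessary,
as $W=0$ is stationary for $L\ge2$. By its converse part,
Theorem~\ref{thm:margin} covers every case in which the conclusion holds.

The alignment theorem of \citep{FMVG,JT19} concerns general losses. Our proof of
Theorem~\ref{thm:margin} does not use it, but we prove it as well.

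\begin{theorem}[Alignment]\label{thm:align}
Suppose that Assumptions~\ref{ass:loss} and~\ref{ass:init} hold. Let
$(u_j(t),v_j(t))$ be any pair of unit left and right singular vectors for the
largest singular value of $W_j(t)$. Then, as $t\to\infty$,
\[
  \Bigl\lVert\frac{W_j}{\norm{W_j}}-u_jv_j^\top\Bigr\rVert\to0
  \ \text{ for all } j\in[L],
  \qquad\text{and}\qquad |\ip{p}{v_1}|\to1 .
\]
\end{theorem}

\paragraph{The two ingredients}
For a fixed $q\in\Rb^d$, let $\Phi_q(W)=W_L\cdots W_1q=\ip{w}{q}$. The key
inequality holds at every point of the weight space.

\begin{lemma}\label{lem:key}
For all $W$ and $q$,
\[
  \bigl(\norm{\nabla\Phi_q(W)}/\sqrt L\bigr)^L\ge\norm{q}\,|\ip{w}{q}|^{L-1}.
\]
\end{lemma}

The second ingredient is risk convergence. It is due to \citet{JT19}, who derive
it from alignment. We derive it from the standard fact that a gradient flow of a
nonnegative function travels a distance $O(\sqrt t)$ by time $t$.

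\begin{lemma}\label{lem:risk}
Under Assumptions~\ref{ass:loss} and~\ref{ass:init}, $\cR(W(t))\to0$ and
$\norm{W(t)}\to\infty$.
\end{lemma}

To see how they combine, consider the \emph{smoothed margin} $f=-\log(k\cR)$ for
the exponential loss. By Lemma~\ref{lem:risk}, it is eventually positive, and we
set $\Psi=\sqrt L\,(f/\gamma)^{1/L}$. By \eqref{eq:size} and \eqref{eq:gamma},
any network with $m(w)\ge f$ has norm at least $\Psi$. Thus, $\norm{W}-\Psi$
measures how much norm the current network wastes. Lemma~\ref{lem:key} gives
$\norm{\nabla\Psi}\ge1$, so the waste never increases, while
$\norm{W}\to\infty$. Appendix~\ref{app:flow} contains the complete proofs.

\section{Margin-based bounds on the VC dimension}

The interest of a large margin comes from the VC dimension bounds of
\citep[Section~3.1]{FMVG}. For completeness, we prove their basic bound, for the
$1$-WL kernel, with explicit constants.

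On unlabeled $n$-vertex graphs, the $1$-WL starts in round $0$ with a single
color. In each later round, the new color of a vertex is the pair of its old
color and the multiset of its neighbors' old colors. The feature vector $\phi(G)$
concatenates the color histograms of rounds $0,\dots,T$. Given an embedding of
graphs, a sample with labels in $\{0,1\}$ is \emph{$(\rho,\lambda)$-separable} if
its image lies in a ball of radius $\rho$ and the convex hulls of the two classes
have distance at least $2\lambda$. The latter condition is vacuous if a class is
empty. The VC dimension $\mathsf{VC}$ of the resulting partial concept
class~\citep{AHHM21} is the largest size of a set of graphs all of whose
labelings are $(\rho,\lambda)$-separable.

\begin{theorem}\label{thm:vc}
Let $T\ge1$ and $\lambda>0$. Take either the embedding $\phi$ with
$\rho=n\sqrt{T+1}$, or the embedding $\phi/\norm{\phi}$ with $\rho=1$. Put
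$\kappa=\rho^2/\lambda^2$. If $n\ge\kappa/2$, then
\[
  \kappa/4\le\mathsf{VC}\le2\kappa+1 .
\]
\end{theorem}

Hence, $\mathsf{VC}\in\Theta(\rho^2/\lambda^2)$ in the nontrivial range
$\lambda\le\rho$. The hypotheses in \citep{FMVG} are $n\ge\kappa$ and
$n\ge\kappa T/(T+1)$, respectively, and both imply ours. We claim no new idea
here. The proof in Appendix~\ref{app:vc} uses the classical choice of signs for
the upper bound~\citep{BS99,AHHM21} and the regular graphs of \citep{FMVG} for
the lower bound. Taking only even degrees avoids their case distinction on the
parity of $n$.

\section{Limitations and future work}

As in \citep{FMVG}, the results of Section~\ref{sec:flow} concern linear MPNNs in
continuous time. Linearity lets us merge the training data into a single input
$q$, and this step fails for nonlinear activations. We do not claim that the rate
in Theorem~\ref{thm:margin} is sharp. Since Lemma~\ref{lem:key} does not depend
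on a quantity conserved by the flow, it may also be useful for discrete or
stochastic training.

\section{Conclusion}

We proved that linear MPNNs converge to the maximum margin solution by comparing
one scalar function of the risk with the length of the trajectory. Depth is
handled by a single application of Cauchy--Schwarz per hidden layer, together
with AM--GM. In particular, margin maximization can be established without first
showing that the layers align.

\appendix

\section{Proofs of the gradient flow results}\label{app:flow}

Sections~\ref{app:fund} and~\ref{app:margin} form the whole proof of the main
theorem.

\subsection{Fundamentals}\label{app:fund}

Fix $q\in\Rb^d$. Define the backward vectors $a_j=(W_L\cdots W_{j+1})^\top$ and
the forward vectors $b_j=W_j\cdots W_1q$, with $a_L=1$ and $b_0=q$. Since
$\Phi_q(W)=a_j^\top W_jb_{j-1}$, we have
\begin{equation}\label{eq:backprop}
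  \nabla_{W_j}\Phi_q=a_jb_{j-1}^\top
  \qquad\text{and}\qquad \ip{a_j}{b_j}=\ip{w}{q}.
\end{equation}
In $\nabla\Phi_q$, the vector $q$ is always held fixed when differentiating.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By \eqref{eq:backprop}, AM--GM, and Cauchy--Schwarz,
\[
  \Bigl(\frac{\norm{\nabla\Phi_q}}{\sqrt L}\Bigr)^{L}
  \ge\prod_{j=1}^{L}\norm{a_j}\norm{b_{j-1}}
  =\norm{q}\prod_{j=1}^{L-1}\norm{a_j}\norm{b_j}
  \ge\norm{q}\,|\ip{w}{q}|^{L-1}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Let $\cR_0=\cR(W(0))$. As $\dot\cR=-\norm{\dot W}^2$, the risk is nonincreasing
and $\int_0^\infty\norm{\dot W}^2\,dt\le\cR_0$. Hence, by Cauchy--Schwarz,
$\norm{W(t)}\le\norm{W(0)}+\sqrt{t\cR_0}$. By the chain rule,
\begin{equation}\label{eq:flow}
  \dot W=\nabla\Phi_g(W),\qquad\text{where }
  g=-\frac1k\sum_{i=1}^k\ell'(\ip{w}{z_i})\,z_i .
\end{equation}

Suppose that $\cR\ge\varepsilon>0$ at all times. Then
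$\varepsilon\le\cR\le\ell(m(w))\le k\cR_0$, so $m(w)$ stays in a compact
interval. On this interval, $-\ell'\ge c_1$ for some $c_1>0$. By
\eqref{eq:gamma}, $\norm{g}\ge\ip{\bar u}{g}\ge c_1\gamma/k$. Moreover, the risk
is a continuous function of $w$ with value $\ell(0)$ at $w=0$, so
Assumption~\ref{ass:init} gives $\norm{w}\ge c_2>0$ for all $t\ge t_0$. Since
$w=W_1^\top a_1$, we get, for $t\ge t_0$,
\[
  \norm{\dot W}\ge\norm{\dot W_1}=\norm{a_1}\norm{g}
  \ge\frac{\norm{w}\norm{g}}{\norm{W}}
  \ge\frac{c_1c_2\gamma/k}{\norm{W(0)}+\sqrt{t\cR_0}} .
\]
The right side is not square integrable at infinity, a contradiction. Thus,
$\cR\to0$. Now $\ell(m(w))\le k\cR$ forces $m(w)\to\infty$, and
$\norm{W}\to\infty$ follows from \eqref{eq:gamma} and \eqref{eq:size}.
\end{proof}

\subsection{Margin}\label{app:margin}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Suppose that Assumption~\ref{ass:init} holds, and let
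\[
  f=-\log(k\cR)=-\log\sum_{i=1}^ke^{-\ip{w}{z_i}}\le m(w).
\]
By Lemma~\ref{lem:risk}, $f>0$ from some time $t_1$ on. In particular, $w\ne0$
and $p$ is defined for $t\ge t_1$. On the set where $f>0$, put
$\Psi=\sqrt L\,(f/\gamma)^{1/L}$.

\emph{The slope of $\Psi$ is at least one.}
By the chain rule, $\nabla f=\nabla\Phi_q$ for $q=\sum_i\alpha_iz_i$, where the
weights $\alpha_i=e^{f-\ip{w}{z_i}}$ are positive and sum to one. Therefore,
$\norm{q}\ge\ip{\bar u}{q}\ge\gamma$ and $\ip{w}{q}\ge m(w)\ge f$.
Lemma~\ref{lem:key} now gives
\[
  \norm{\nabla\Psi}
  =\frac{\norm{\nabla f}}{\sqrt L\,\gamma^{1/L}f^{1-1/L}}\ge1 .
\]

\emph{The margin of $p$ tends to $\gamma$.}
Both $\nabla\Psi$ and $\dot W=\cR\,\nabla f$ are positive multiples of
$\nabla f$. Hence, $\dot\Psi=\norm{\nabla\Psi}\norm{\dot W}\ge\norm{\dot W}$.
Integrating from $t_1$ yields $\Psi\ge\norm{W}-C$, where $C=\norm{W(t_1)}$. By
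\eqref{eq:size} and Bernoulli's inequality,
\[
  \mu:=\frac{m(p)}{\gamma}
  \ge\frac{f/\gamma}{(\norm{W}/\sqrt L)^L}
  =\Bigl(\frac{\Psi}{\norm{W}}\Bigr)^{L}
  \ge1-\frac{LC}{\norm{W}} .
\]

\emph{The vector $p$ tends to $\bar u$.}
By \eqref{eq:gamma}, $\norm{p+\bar u}\ge m(p+\bar u)/\gamma\ge1+\mu>0$. Since
$\norm{p}\le1$, the parallelogram law gives
\[
  \norm{p-\bar u}^2\le4-(1+\mu)^2\le4(1-\mu)\le\frac{4LC}{\norm{W}},
\]
which tends to zero by Lemma~\ref{lem:risk}.

Conversely, if $p\to\bar u$, then eventually $\ip{w}{z_i}>0$ for all $i$, and
hence $\cR<\ell(0)$.
\end{proof}

\begin{remark}
The proof also covers the logistic loss $\ell(x)=\log(1+e^{-x})$, treated in
\citep{JT19,JT20}. Following \citep{LL20}, take $f=\ell^{-1}(k\cR)\le m(w)$. Then
$\dot W$ is still a positive multiple of $\nabla f$, and
$\alpha_i=\ell'(\ip{w}{z_i})/\ell'(f)>0$. Since $-\ell'=1-e^{-\ell}$ and
$s\mapsto1-e^{-s}$ is subadditive on $[0,\infty)$, we have $\sum_i\alpha_i\ge1$.
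This suffices for $\norm{q}\ge\gamma$ and $\ip{w}{q}\ge f$ when $f>0$, and the
rest is unchanged.
\end{remark}

\subsection{Alignment}

Here, we do use the conservation law of \citep{ACH18,DHL18}, together with the
observation of \citep{JT19,JT20} that exactly balanced layers have rank one.
Passing to limit points makes singular value estimates unnecessary.

\begin{proof}[Proof of Theorem~\ref{thm:align}]
By \eqref{eq:flow} and \eqref{eq:backprop} with $q=g$, we have
$\dot W_jW_j^\top=a_jb_j^\top=W_{j+1}^\top\dot W_{j+1}$ for $j<L$. Adding the
transposed identity shows that $W_jW_j^\top-W_{j+1}^\top W_{j+1}$ is constant.
Taking traces, the numbers $\norm{W_j}^2$ differ by constants. By
Lemma~\ref{lem:risk}, they all tend to infinity, so their ratios tend to one.

Every sequence of times tending to infinity has a subsequence along which
$W_j/\norm{W_j}$, $u_j$, and $v_j$ converge for all $j$, say to $V_j$, $u_j^*$,
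and $v_j^*$. It suffices to prove both claims along such a subsequence. The
limits satisfy $\norm{V_j}=1$ and, for $j<L$,
$V_jV_j^\top=V_{j+1}^\top V_{j+1}$.

We show by downward induction that $V_j=x_jx_{j-1}^\top$ for unit vectors
$x_0,\dots,x_L$ with $x_L=1$. This holds for the unit row vector $V_L$. If it
holds for $V_{j+1}$, then $V_jV_j^\top=x_jx_j^\top$. Thus, $x_j$ spans the column
space of $V_j$, and $V_j=x_jx_{j-1}^\top$ with $\norm{x_{j-1}}=\norm{V_j}=1$.

Consequently, $p\to(V_L\cdots V_1)^\top=x_0$. By continuity of the largest
singular value, $(u_j^*)^\top V_jv_j^*=1$, which forces
$(u_j^*,v_j^*)=\pm(x_j,x_{j-1})$. Hence, $V_j=u_j^*(v_j^*)^\top$ and
$|\ip{x_0}{v_1^*}|=1$, as required.
\end{proof}

\section{Proof of the VC dimension bounds}\label{app:vc}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
\emph{Upper bound.}
Let $x_1,\dots,x_N$ be the embeddings of a shattered set with $N\ge2$, and let
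$s=\lfloor N/2\rfloor$. For $i=1,\dots,s$ in turn, swap $x_{2i-1}$ and $x_{2i}$
if necessary, so that $x_{2i-1}-x_{2i}$ has nonpositive inner product with the
sum of the earlier differences. Label the points by the parity of their index.
The average of the $s$ differences is a difference of points of the two convex
hulls, so
\[
  4\lambda^2\le\Bigl\lVert\frac1s\sum_{i=1}^s(x_{2i-1}-x_{2i})\Bigr\rVert^2
  \le\frac1{s^2}\sum_{i=1}^s\norm{x_{2i-1}-x_{2i}}^2\le\frac{4\rho^2}{s}.
\]
Thus, $s\le\kappa$ and $N\le2\kappa+1$.

\emph{Lower bound.}
Let $N=\lceil\kappa/4\rceil$. A single graph is shattered, so assume $N\ge2$.
Then $N\le2(N-1)<\kappa/2\le n$. For $0\le i<N$, let $G_i$ be the graph on
$\mathbb Z/n\mathbb Z$ that joins each $v$ to $v\pm1,\dots,v\pm i$. It is
$2i$-regular because $2i<n$. In each round, all vertices of $G_i$ have the same
color, and from round $1$ on this color determines $i$. Hence, the embedding
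$x_i$ of $G_i$ has one nonzero entry per round, equal to $\rho/\sqrt{T+1}$, and
$\norm{x_i}=\rho$. Deleting the coordinate of round $0$ leaves pairwise
orthogonal vectors of squared norm $\rho^2T/(T+1)\ge\rho^2/2$.

For any labeling with two nonempty classes, a difference of points of the two
convex hulls has the form $\sum_i\delta_ix_i$ with $\sum_i|\delta_i|=2$. By
Cauchy--Schwarz,
\[
  \Bigl\lVert\sum_i\delta_ix_i\Bigr\rVert^2
  \ge\frac{\rho^2}{2}\sum_i\delta_i^2\ge\frac{2\rho^2}{N}\ge4\lambda^2 .
\]
So the $N$ graphs are shattered.
\end{proof}

\end{document}
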